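# Counting and listing the ε-admissible subsets in high-dimensional multivariate regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *epsilon admissible subsets* (EAS) method of Koner and Williams selects variables for a $q$-dimensional response by discarding every model whose fit is nearly reproduced with fewer predictors. We ask how many models are left. For arbitrary designs all of them may be left, and we find the exact maximum in terms of Wilks' lambda. Suppose instead that the sparse eigenvalues of the standardized design are at least $\phi$. Then, for every response matrix, the number of $\epsilon$-admissible subsets of at most $K$ out of $p$ predictors is bounded by a polynomial in $K$ times $p^{\kappa}$, where $\kappa$ depends only on $(q,\epsilon,\phi)$. We determine the smallest valid $\kappa$ for all values of these parameters. For $\epsilon\ge1/6$ it is zero exactly when $(1+2\epsilon)\phi>1$. We also list all admissible subsets in deterministic polynomial time. The model distribution that EAS explores by Markov chain Monte Carlo can therefore be computed exactly, with no assumption on sparsity, signal strength or the errors.

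## 1. Introduction

When several responses are regressed on many predictors, the candidate models are far too numerous to inspect. Methods that attach probabilities to models therefore usually rely on a stochastic search, and one rarely knows what the search has missed. The EAS approach first removes the redundant models. It was introduced in [1], adapted to vector autoregression in [2], and developed for multivariate regression by Koner and Williams [3]. Both [1] and [3] attribute its success to the small size of the remaining class. Their theorems, however, concern the probability of a sparse true model, and give no bound on the size of that class.

We study the class itself. The essential ingredient is specific to [3], where the tolerance $\epsilon$ is constant and each model is judged in the metric of its own residual matrix. A model that omits strong predictors then raises the standard that its own predictors must meet. If the metric were fixed, an orthonormal design with large coefficients would make every subset admissible.

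There are four contributions. 1) For arbitrary designs we find the exact maximum number of admissible subsets. 2) Under a lower sparse eigenvalue bound, every admissible subset differs in boundedly many predictors from one of polynomially many *templates*. A fixed number of exact collinearities is allowed. 3) In the same setting we find the exact worst-case exponent of $p$ in the number of admissible subsets. This is the main result. 4) We list these subsets in polynomial time, on a class of designs for which best subset selection is NP-hard.

The closest counting results that we know are those of Abo Khamis, Gilbert, Ngo and Rudra [4]. Under coherence assumptions, they bound the number of supports that approximate one vector to a given accuracy. They must limit the overlap between supports, since otherwise even an orthonormal design gives $\binom{p-1}{K-1}$ of them, and they leave efficient listing open. For admissible subsets we need no limit on overlap, and we treat all accuracy levels at once. The models that the LASSO can select as the response varies are counted in [5]. Well-fitting sparse models are collected by simulated annealing in [6] and by branch and bound in [7]. Polynomial-time samplers are known for certain Bayesian variable selection posteriors [8, 9, 10]. Their guarantees hold with high probability under a generating model, whereas ours, for a different distribution, hold for every response.

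The proofs borrow several ideas: Lubell's chain argument [11], barycentric spanners [12] and the peeling of such sets [13], the use of Kirszbraun's theorem in sparse recovery [14], Johnson-type averaging as in [4], and sunflowers [15, 16]. The algorithm draws on the analysis of forward selection in [17] and on the grow-and-prune scheme of [18].

Section 2 defines the admissible class and Section 3 describes the algorithm. The results are stated in Section 4 and the exponents are tabulated in Section 5. All proofs are in the Appendix.

## Notations

We write $[p]=\{1,\dots,p\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the positive semidefinite order is $\preceq$, and $\triangle$ is symmetric difference. The $j$th column of a matrix $B$ is $B_j$, and the *support* of $B$ is $\{j:B_j\ne0\}$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $q,\epsilon$ and the parameters $r,\phi$ of Condition 4.2.

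## 2. Methodology

As in [3], the response is $Y\in\mathbb R^{q\times n}$ and the design is $X\in\mathbb R^{p\times n}$. The predictors are the rows $x_1,\dots,x_p$ of $X$. Rescaling them does not affect admissibility, so we assume $\|x_j\|\le1$. For $M\subseteq[p]$, let $H_M$ be the projection onto the row space of $X_M$, and put

$$R_M=Y(I-H_M),\qquad \widehat\Sigma_M=R_MR_M^\top .$$

Let $\widehat B_M\in\mathbb R^{q\times p}$ be a least squares estimator supported in $M$, so that $\widehat B_MX=YH_M$.

Fix $K$ with $1\le K\le p$ and $K<n-q$. The theory in [3] takes $K=n^\alpha$. Let $\mathcal M$ consist of the nonempty $M$ with $|M|\le K$ for which the rows of $X_M$ and $Y$ together are linearly independent. For $M\in\mathcal M$ put $L_M=\widehat\Sigma_M^{-1/2}$. The rows of $L_MR_M$ are orthonormal, so $\|L_MR_M\|_F^2=q$.

**Definition 2.1** ([3]). Let $M\in\mathcal M$ and let $B$ be supported in $M$. Set $h_\epsilon(B)=1$ if $\|L_M(B-B')X\|_F^2\ge2\epsilon$ for every $B'\in\mathbb R^{q\times p}$ with fewer than $|M|$ nonzero columns. Otherwise set $h_\epsilon(B)=0$.

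Our object is the class $\mathcal A_\epsilon=\{M\in\mathcal M:h_\epsilon(\widehat B_M)=1\}$. Equivalently, $M\in\mathcal A_\epsilon$ when

$$\|L_MYH_M(I-H_{M'})\|_F^2\ge2\epsilon\quad\text{for all }M'\subseteq[p]\text{ with }|M'|<|M|. \tag{1}$$

Taking $B'$ to be $\widehat B_M$ with one column set to zero gives the necessary condition

$$\|(L_M\widehat B_M)_j\|^2\ge2\epsilon\quad\text{for all }j\in M. \tag{2}$$

The generalized fiducial (GF) probability of $M$ derived in [3] is proportional to

$$\Gamma_q\Big(\frac{n-|M|}2\Big)\,\pi^{q|M|/2}\,(\det\widehat\Sigma_M)^{-(n-|M|-q)/2}\;\mathbb E[h_\epsilon(B)],$$

where $B$ has a matrix $t$ distribution centered at $\widehat B_M$. The procedure implemented there replaces the expectation by $h_\epsilon(\widehat B_M)$. Restricted to $\mathcal M$, the resulting mass function $\widehat r_\epsilon(\cdot\mid Y)$ has support $\mathcal A_\epsilon$ and explicit weights. A list of $\mathcal A_\epsilon$ thus gives its normalizing constant, its mode and all inclusion probabilities.

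## 3. Computational techniques

The sampler in [3] adds, deletes or swaps one predictor at a time. These moves need not connect $\mathcal A_\epsilon$. Take $q=1$, orthonormal predictors, a unit vector $w$ orthogonal to them, $K\ge 2k$, and

$$Y=a(x_1+\dots+x_k)+(x_{k+1}+\dots+x_{2k})+\sigma w .$$

For large $a$ and small $\sigma>0$, both $[k]$ and $[2k]$ are admissible. A set of size $k+1$ has a coefficient at most 1 and a residual sum of squares above $k-1$. If $2\epsilon(k-1)\ge1$, no such set is admissible, and the chain never passes between $[k]$ and $[2k]$.

Best subset selection is also hard, even for nearly orthonormal designs. Let $A$ be the adjacency matrix of a graph, let $XX^\top=I+\delta A$, and let $XY^\top$ be the vector of ones. A set $M$ spanning $e(M)$ edges explains the sum of squares $|M|-2\delta e(M)+O(\delta^2p^3)$. With $\delta=p^{-4}$, finding a best subset solves the independent set problem.

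The following algorithm avoids both obstacles. Let $\phi$ be a lower bound on the sparse eigenvalues (Condition 4.2 with $r=0$), and define

$$d=\Big\lfloor\frac q{2\epsilon\phi}\Big\rfloor. \tag{3}$$

Choose a rational $\tau\in(0,1/2]$ with

$$\sqrt q+\sqrt{2\tau(2q+3)}<\sqrt{2\epsilon\phi(d+1)}. \tag{4}$$

Let $s$ be as in Theorem 4.4, and put $\gamma=\phi/(8qs^2)$ and $\lambda=\tau\phi/K$. Let $t_0$ be a positive integer with $\operatorname{tr}(\widehat\Sigma_M^{-1}YY^\top)\le2^{t_0}$ for all $M\in\mathcal M$. We may assume that $YY^\top$ is nonsingular, since otherwise $\mathcal M$ is empty.

**Algorithm 3.1.**

1. Set $A_0=\emptyset$. Perform steps 2 and 3 a total of $t_0+1$ times.
2. *Grow.* Set $\Omega=\gamma\widehat\Sigma_{A_0}+2^{-t_0}YY^\top$ and $A=A_0$. While some $j$ satisfies $x_jR_A^\top(\widehat\Sigma_A+\Omega)^{-1}R_Ax_j^\top>\lambda$, add it to $A$.
3. *Prune.* Replace $A_0$ by the set $J(\widehat B_A)$ of Lemma A.1.
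4. *Round.* Build the templates of Lemma A.2 from the last $\widehat B_A$.
5. *Test.* Examine each $M\in\mathcal M$ that differs from a template in at most $d$ indices. Output it if it satisfies (2), and satisfies (1) for those $M'$ with $|M\triangle M'|<2/\phi$.

## 4. Theoretical results

No probability model for $Y$ is used in this section. We begin with no condition on the design either. Let $\Lambda=\min_{|M|\le K}\det\widehat\Sigma_M/\det(YY^\top)$ be the smallest Wilks' lambda.

**Theorem 4.1.** *Suppose $\Lambda>0$, and let $\ell=\lfloor\log(1/\Lambda)/\log(1+2\epsilon)\rfloor$. Then*

$$\sum_{M\in\mathcal A_\epsilon}\binom p{|M|}^{-1}\le\ell .$$

*Hence $|\mathcal A_\epsilon|$ is at most the sum of the $\min(\ell,K)$ largest of $\binom p1,\dots,\binom pK$. Conversely, for every $I\subseteq[K]$ there are $X,Y$ with $\ell=|I|$ and $\mathcal A_\epsilon=\{M:|M|\in I\}$.*

In particular, all nonempty subsets of size below $n-q$ can be admissible together, whatever $\epsilon$ is. The reduction to $2^n$ models described informally in [3] is therefore not a valid bound when $p\gg n$. The extremal designs have many linear dependencies, which suggests limiting their number.

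**Condition 4.2** (*At most $r$ near-dependencies of order $s$*). For some $\phi\in(0,1]$ there is a subspace $\mathcal N\subseteq\mathbb R^p$ of dimension at most $r$ such that

$$\|vX\|^2\ge\phi\operatorname{dist}(v,\mathcal N)^2$$

for every row vector $v$ with at most $s$ nonzero entries.

For $r=0$ this is the usual lower sparse eigenvalue bound. No upper eigenvalue bound is imposed, so equicorrelated designs are covered. Consider row-normalized Gaussian designs whose population correlation matrix has eigenvalues at least $\phi_0$. The condition holds for them with $r=0$ and any fixed $\phi<\phi_0$, with probability tending to one, when $s\log p=o(n)$. For $s=(q+2)n^\alpha$, this is the growth rate $\log p=o(n^{1-\alpha})$ assumed in [3]. The condition also holds, for every $s$, whenever $XX^\top$ has at most $r$ eigenvalues below $\phi$.

The next theorem describes the structure of the admissible class. Recall $d$ from (3).

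**Theorem 4.3.** *Assume Condition 4.2 with $s=(q+2)K$. For every $Y$ there is a family $\mathcal T$ of at most $CK^{q+r}$ subsets of $[p]$ such that each $M\in\mathcal A_\epsilon$ satisfies $|M\triangle T|\le d$ for some $T\in\mathcal T$.*

When $r=0$, such templates can be found efficiently at the cost of a logarithmic factor in $s$.

**Theorem 4.4.** *Fix $q$ and rational $\epsilon,\phi$. There is a constant $C_0$ with the following property. Let $X$ be rational and satisfy Condition 4.2 with $r=0$ and $s=\lceil C_0K\log(2K)\rceil$. Then, for every rational $Y$, a valid $t_0$ can be computed and Algorithm 3.1 outputs exactly $\mathcal A_\epsilon$, in time polynomial in the length of the input. The degree of the polynomial does not depend on $K$.*

Theorem 4.3 already gives $|\mathcal A_\epsilon|\le CK^{q+r}p^d$, but $d$ is not the true exponent of $p$. If a group of predictors has many disjoint substitutes, one of them must stay well conditioned even after the responses are projected out. This limits how much the group can explain, and leads to the following quantity.

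**Definition 4.5.** An integer $m\ge q$ is *feasible* if, for some $g\in[\phi,1]$,

$$\frac{(1+2\epsilon)q}{\bar g}+\frac{2\epsilon(m-q)}g\le\frac q\phi,\qquad\text{where }\ \bar g=\frac{m-(m-q)g}q. \tag{5}$$

Let $\kappa=\kappa(q,\epsilon,\phi)$ be the largest feasible integer, or 0 if there is none.

**Lemma 4.6.**

*(a) We have $\kappa\le d$. Neither $\kappa$ nor $d$ changes when $\epsilon$ and $\phi$ are decreased by sufficiently small amounts.*

*(b) If $(1+2\epsilon)\phi\le1$, then $\kappa\ge\lfloor q(1-\phi)/(2\epsilon\phi)\rfloor\ge q$. If $(1+2\epsilon)\phi>1$ and $\epsilon\ge1/6$, then $\kappa=0$.*

*(c) For fixed $q$ and $\phi<1$, $\kappa/d\to1$ as $\epsilon\to0$.*

**Lemma 4.7.** *Assume Condition 4.2 with $s=2K$. There is an integer $N=N(q,r,\epsilon,\phi)$ with the following property. If $S,P_1,\dots,P_N$ are disjoint, all $P_i$ have the same size $m\in[1,d]$, and every $S\cup P_i$ belongs to $\mathcal A_\epsilon$, then $m\le\kappa$.*

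This brings us to the main result.

**Theorem 4.8.**

*(a) Assume Condition 4.2 with $s=(q+2)K$. Then, for every $Y$,*

$$|\mathcal A_\epsilon|\le C\,K^{q+r+d}\,(p/K)^{\kappa}.$$

*(b) Let $1\le\kappa\le K\le p$ and $n\ge p+\kappa+q$. There are $X,Y$ with $\|x_j\|=1$, $XX^\top\succeq\phi I$ and*

$$|\mathcal A_\epsilon|\ge\lfloor p/\kappa\rfloor^{\kappa}.$$

*(c) Let $1\le\kappa\le K\le p$, and suppose that (5) holds strictly at $m=\kappa$ for some $g$. For every $s\ge1$ and every $n>K+q$ with $n\ge Cs\log(2p)$, the lower bound in (b) is attained by a design satisfying Condition 4.2 with $r=0$.*

For fixed $K\ge\kappa$, the largest possible size of $\mathcal A_\epsilon$ is therefore of exact order $p^\kappa$. It is $p^{\kappa+o(1)}$ whenever $K\ge\kappa$ and $\log K=o(\log p)$. Part (c) shows that this worst case also occurs with $p\gg n$; for each $(q,\phi)$ it excludes only countably many $\epsilon$. For $\epsilon\ge1/6$ and $K\geq d$, the count is bounded independently of $p$ if and only if $(1+2\epsilon)\phi>1$. This threshold does not involve $q$ or $r$.

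The same bound controls the expectation in the original GF mass function.

**Corollary 4.9.** *Assume Condition 4.2 with $s=(q+2)K$, and let $K\le cn$. For every $Y$, all but at most $CK^{q+r+d}(p/K)^\kappa$ models in $\mathcal M$ have $\mathbb E[h_\epsilon(B)]\le3e^{-cn}$.*

## 5. Numerical results

The table evaluates $(\kappa,d)$ for $q=3$. The values $\phi=1/3$ and $\phi=1/2$ are the population eigenvalue bounds of the autoregressive and equicorrelated designs simulated in [3].

| $\epsilon$ | 0.25 | 0.5 | 0.75 | 1 | 2 | 5 |
|---|---|---|---|---|---|---|
| $\phi=1/3$ | (13, 18) | (6, 9) | (4, 6) | (3, 4) | (0, 2) | (0, 0) |
| $\phi=1/2$ | (6, 12) | (3, 6) | (0, 4) | (0, 3) | (0, 1) | (0, 0) |

The tuning grid in those simulations runs from 0.05 to 10. At these values of $\phi$, the bound is free of $p$ over most of that range. Sample sparse eigenvalues can be much smaller than population ones at moderate $n$.

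## 6. Concluding remarks

With a constant tolerance and a model-dependent metric, admissibility leaves only polynomially many models, and the exponent of $p$ is now known exactly. We do not claim that the exponent of $K$ is optimal. The constants are large and depend on $q$, and Algorithm 3.1 is meant to establish tractability rather than practical speed. Exact computation is proved for the plug-in distribution $\widehat r_\epsilon$ with $r=0$. For the original GF distribution, Corollary 4.9 bounds only the admissibility factor, and computing the normalized probabilities remains open.

## Appendix A. Spanners and templates

A *spanner* of a finite family of vectors is a linearly independent subfamily that represents every member with coefficients in $[-1,1]$. By Cramer's rule, a basis of maximal volume among the members is a spanner [12]. In fixed dimension, exhaustive search finds one in polynomial time. A family with no nonzero member has the empty spanner.

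**Lemma A.1.** *For $Z\in\mathbb R^{k\times p}$ there is a set $J=J(Z)$ of size at most $k(K+1)$, contained in the support of $Z$, with the following property. If $|M|\le K$ and $j\notin J$, then $Z_j$ is a combination, with coefficients in $[-1,1]$, of at most $k$ columns indexed by $J\setminus M$.*

*Proof.* Remove a spanner of the columns, then a spanner of the remaining columns, and so on, $K+1$ times in all. Let $J$ index the removed columns. One of these $K+1$ disjoint spanners avoids $M$, and it represents every column outside $J$. ∎

**Lemma A.2.** *Fix $k\ge1$, $\Gamma\ge0$ and $0<\beta<\sqrt{d+1}$. Let $Z\in\mathbb R^{k\times p}$ and $\bar D\in\mathbb R^{q\times p}$ with $\|\bar D\|_F\le\Gamma$. There is a family $\mathcal T$ of at most $C(q,k,d,\Gamma,\beta)K^k$ sets with the following property. Suppose that*

$$\Theta=LZ+\bar D+E,\qquad L\in\mathbb R^{q\times k},\quad\|E\|_F\le\beta,$$

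*has support $M$, that $|M|\le K$, and that $\|\Theta_j\|\ge1$ for all $j\in M$. Then $|M\triangle T|\le d$ for some $T\in\mathcal T$. If $Z$ is rational and $\bar D=0$, then $\mathcal T$ is computable in polynomial time.*

*Proof.* Choose a rational $\eta\in(0,1/4)$ with $\beta^2<(d+1)(1-4\eta)^2$. Put $\Gamma_1=\Gamma+\beta$, and fix a finite rational $(\eta/k^2)$-net $\mathcal W$ of the ball of radius $\Gamma_1$ in $\mathbb R^q$.

A *label* is a set $I\subseteq J(Z)$ indexing linearly independent columns, together with vectors $w_i\in\mathcal W$ for $i\in I$. There are $O(K^k)$ labels. Given a label, put $\sigma_j=\|\sum_{i\in I}a_iw_i\|$ if $Z_j=\sum_{i\in I}a_iZ_i$ with all $|a_i|\le k$. Put $\sigma_j=\infty$ if there is no such representation. Define

$$T_0=\{j:\sigma_j\ge1-2\eta\},\qquad U=\{j:2\eta<\sigma_j<1-2\eta\ \text{ or }\ \|\bar D_j\|>\eta\}.$$

If $|U|\le2\Gamma_1^2/\eta^2$, include in $\mathcal T$ every set that agrees with $T_0$ outside $U$. This gives the stated size and running time.

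Now let $\Theta$ be as in the statement, and put $D=\bar D+E$. Then $\|D\|_F\le\Gamma_1$, and $LZ_j=-D_j$ for $j\notin M$. Let $I$ index a spanner of the columns in $J(Z)\setminus M$. For $i\in I$, choose $w_i\in\mathcal W$ within $\eta/k^2$ of $LZ_i$.

For this label, Lemma A.1 shows that $\sigma_j$ is finite for every $j\notin M$. Whenever $\sigma_j$ is finite, it is within $\eta$ of $\|LZ_j\|$. Hence

$$\|D_j\|\ge\sigma_j-\eta\quad(j\notin M),\qquad\|D_j\|\ge1-\sigma_j-\eta\quad(j\in M).$$

Every $j\in U$ therefore has $\|D_j\|>\eta$ or $\|\bar D_j\|>\eta$, so $|U|\le2\Gamma_1^2/\eta^2$. Every $j\in(M\triangle T_0)\setminus U$ has $\|D_j\|\ge1-3\eta$, and hence $\|E_j\|\ge1-4\eta$. There are at most $d$ such indices. Take $T=(T_0\setminus U)\cup(M\cap U)$. ∎

## Appendix B. Proofs of lemmas and theorems

### Proof of Theorem 4.1

Let $M\in\mathcal A_\epsilon$, $j\in M$ and $M'=M\setminus\{j\}$. The matrix $\widehat\Sigma_{M'}-\widehat\Sigma_M=Y(H_M-H_{M'})Y^\top$ has rank at most one. By (1),

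$$\frac{\det\widehat\Sigma_{M'}}{\det\widehat\Sigma_M}=1+\|L_MY(H_M-H_{M'})\|_F^2\ge1+2\epsilon .$$

Since $\det\widehat\Sigma_M$ never increases as $M$ grows, at most $\ell$ initial segments of any ordering of $[p]$ are admissible. A given $M$ is an initial segment of a uniformly random ordering with probability $\binom p{|M|}^{-1}$. Taking expectations proves the inequality. The admissible fractions of the $K$ levels thus lie in $[0,1]$ and sum to at most $\ell$, which gives the bound on $|\mathcal A_\epsilon|$.

For the converse, let $v_1,\dots,v_K$ and the rows of $W\in\mathbb R^{q\times n}$ be orthonormal. Take $\epsilon'>\epsilon$. Going down from $k=K$, set $a_k=0$ if $k\notin I$, and $a_k^2=2\epsilon'(1+\sum_{i>k}a_i^2)$ if $k\in I$. Let $Y$ be $W$ with $\sum_ka_kv_k$ added to its first row. Let $x_j$ be the normalization of $x(j\delta)$, where $x(t)=\sum_{i\le K}t^{i-1}v_i$ and $\delta>0$.

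Any $K$ predictors form a basis of the span of the $v_i$. So $\Lambda=(1+2\epsilon')^{-|I|}$, and $\ell=|I|$ when $\epsilon'$ is close to $\epsilon$. As $\delta\to0$, the successive divided differences of $x(\cdot)$ at any $k$ of the points $j\delta$ tend to $v_1,\dots,v_k$. Hence $H_M$ tends to the projection onto the span of $v_1,\dots,v_{|M|}$.

For $|M|=k$, the minimum of the left side of (1) therefore tends to $a_k^2/(1+\sum_{i>k}a_i^2)$. This is $2\epsilon'$ for $k\in I$ and zero otherwise. Take $\delta$ small. ∎

### Proof of Theorem 4.3

Assume $\mathcal M\ne\emptyset$. We first find one model whose residuals are bounded in the metrics of all $M\in\mathcal M$. Consider all rows of all the matrices $L_M$, and take a spanner $u_1,\dots,u_q$ of this family. Say that $u_i$ is a row of $L_{M_i}$, and put $A=M_1\cup\dots\cup M_q$. Then $|A|\le qK$ and $\|u_iR_A\|\le\|u_iR_{M_i}\|=1$. Every row $u$ of every $L_M$ thus has $\|uR_A\|\le q$, so

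$$\|L_MR_A\|_F\le q^{3/2}\qquad(M\in\mathcal M). \tag{6}$$

Put $D_M=L_M(\widehat B_M-\widehat B_A)$. Then $D_MX=L_MR_A-L_MR_M$, so

$$\|D_MX-L_MR_A\|_F=\sqrt q. \tag{7}$$

Let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. If $D,D'$ belong to $\{0\}\cup\{D_M:M\in\mathcal M\}$, then $D-D'$ has at most $(q+2)K$ nonzero columns. Condition 4.2, applied to each row, gives

$$\|(D-D')\Pi\|_F\le\phi^{-1/2}\|(D-D')X\|_F .$$

Kirszbraun's theorem [19] states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. So there is a $\phi^{-1/2}$-Lipschitz map $\Psi:\mathbb R^{q\times n}\to\mathbb R^{q\times p}$ with $\Psi(0)=0$ and $\Psi(D_MX)=D_M\Pi$ for all $M\in\mathcal M$.

Choose $\zeta>0$ so that $\beta:=(\sqrt q+\zeta)/\sqrt{2\epsilon\phi}<\sqrt{d+1}$. By (6), the matrices $L_MR_A$ lie in the ball of radius $q^{3/2}$ in the space $\{LR_A:L\in\mathbb R^{q\times q}\}$, which has dimension at most $q^2$. Take a $\zeta$-net of this ball with at most $C$ points. If the net point $V$ is within $\zeta$ of $L_MR_A$, then (7) gives

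$$\|\Psi(V)\|_F\le q^{3/2}\phi^{-1/2},\qquad\|D_M\Pi-\Psi(V)\|_F\le\sqrt{2\epsilon}\,\beta .$$

Let $Z\in\mathbb R^{(q+r)\times p}$ consist of $\widehat B_A$ stacked on $r$ rows spanning $\mathcal N$. The rows of $D_M(I-\Pi)$ lie in $\mathcal N$. Hence, for some matrix $L$,

$$\Theta:=\frac{L_M\widehat B_M}{\sqrt{2\epsilon}}=LZ+\frac{\Psi(V)}{\sqrt{2\epsilon}}+E,\qquad\|E\|_F\le\beta .$$

If $M\in\mathcal A_\epsilon$, then by (2) the support of $\Theta$ is $M$ and its nonzero columns have norm at least one. Apply Lemma A.2 with $k=q+r$ once for each net point $V$, and take the union of the resulting families. ∎

### Proof of Theorem 4.4

The matrix $\widehat\Sigma_M^{-1}$ is a block of the inverse Gram matrix of the rows of $Y$ and $X_M$. After clearing denominators, Cramer's rule and Hadamard's inequality give a valid $t_0$ that is polynomial in the input length.

Assume $\mathcal M\neq\emptyset$, and define $\rho(A)=\max_{M\in\mathcal M}\|L_MR_A\|_F^2$. In a given round put $u=1+\gamma\rho(A_0)$. Then $\operatorname{tr}(\widehat\Sigma_M^{-1}\Omega)\le u$ for every $M\in\mathcal M$.

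*Size of $A$.* Adding $j$ subtracts $ww^\top$ from $\widehat\Sigma_A$, where $w=R_Ax_j^\top/\|x_j(I-H_A)\|$. The denominator is at most one, so $\det(\widehat\Sigma_A+\Omega)$ is multiplied by less than $1-\lambda$. This determinant starts at no more than $(1+1/\gamma)^q\det\Omega$ and never falls below $\det\Omega>0$. Hence

$$|A|\le q(K+1)+\frac{qK}{\tau\phi}\log\Big(1+\frac{8qs^2}\phi\Big).$$

If $C_0$ is large, then $s\ge2K$ and $|A|+K\le s$.

*Accuracy after growing.* Fix $M\in\mathcal M$ and put $S=A\cup M$. The stopping rule gives $\|L_MR_Ax_j^\top\|^2\le\lambda(\rho(A)+u)$ for all $j$, and the left side vanishes for $j\in A$. Since $X_SX_S^\top\succeq\phi I$,

$$\|L_MR_AH_S\|_F^2\le\phi^{-1}\|L_MR_AX_S^\top\|_F^2\le\tau(\rho(A)+u).$$

Also $R_A(I-H_S)=R_S$ and $\|L_MR_S\|_F^2\le q$. Maximizing over $M$ gives $\rho(A)\le q+\tau(\rho(A)+u)$, so $\rho(A)+u\le2(q+u)$. Now $(\widehat B_M-\widehat B_A)X=R_AH_S-R_MH_S$. Condition 4.2 therefore yields

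$$\sqrt\phi\,\|L_M(\widehat B_M-\widehat B_A)\|_F\le\sqrt q+\sqrt{2\tau(q+u)}\le2\sqrt{q+u}. \tag{8}$$

*Effect of pruning.* Let $J=J(\widehat B_A)$. The columns of $\widehat B_M$ outside $M$ vanish. So Lemma A.1 and (8) give, for $j\notin J$,

$$\|(L_M\widehat B_A)_j\|\le2\sqrt{q(q+u)/\phi}.$$

Setting these columns of $\widehat B_A$ to zero gives a fit supported in $J$. Hence

$$\|L_MR_J\|_F\le\sqrt{\rho(A)}+2|A|\sqrt{q(q+u)/\phi}\le2s\sqrt{q(q+u)/\phi}.$$

The next value of $u$ is thus at most $1+(q+u)/2$. The quantity $u-q-2$ starts below $2^{t_0}$, and its next value is at most half its current value. In the last round, therefore, $u\le q+3$.

*Rounding.* By (4) and the first inequality in (8), the last $\widehat B_A$ satisfies

$$\frac{\|L_M(\widehat B_M-\widehat B_A)\|_F}{\sqrt{2\epsilon}}\le\beta:=\frac{\sqrt q+\sqrt{2\tau(2q+3)}}{\sqrt{2\epsilon\phi}}<\sqrt{d+1}.$$

Apply Lemma A.2 with $Z=\widehat B_A$, $\bar D=0$ and $\Theta=L_M\widehat B_M/\sqrt{2\epsilon}$. It shows that step 5 examines every admissible set, among at most $CK^qp^d$ candidates.

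*Testing.* Suppose $M$ satisfies (2) but (1) fails for some $M'$. Then some $B'$ supported in $M'$ has

$$2\epsilon>\|L_M(\widehat B_M-B')X\|_F^2\ge\phi\|L_M(\widehat B_M-B')\|_F^2\ge2\epsilon\phi\,|M\setminus M'|.$$

Thus $|M'\setminus M|<|M\setminus M'|<1/\phi$. The test in step 5 is therefore exact, and it involves at most $(p+1)^{2/\phi}$ sets $M'$.

All tests involve $L_M$ only through $\widehat\Sigma_M^{-1}$, so they use rational arithmetic. Only an index set passes from one round to the next, so bit lengths stay polynomial. ∎

### Proof of Lemma 4.6

Since $q\bar g+(m-q)g=m$, the Cauchy–Schwarz inequality bounds the left side of (5) below by

$$\frac{\{q\sqrt{1+2\epsilon}+(m-q)\sqrt{2\epsilon}\}^2}m. \tag{9}$$

(a) Expression (9) is at least $2\epsilon m$, so $\kappa\le d$. The floor function is right-continuous, so a small decrease of $\epsilon$ and $\phi$ preserves $d$. Such a decrease keeps feasible integers feasible. It keeps each infeasible $m\le d$ infeasible, because the minimum over $g$ of the left side of (5) is continuous in $(\epsilon,\phi)$.

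(b) At $g=1$, inequality (5) reads $q+2\epsilon m\le q/\phi$. This proves the first claim. If $\epsilon\ge1/6$, then $\sqrt{1+2\epsilon}\le2\sqrt{2\epsilon}$, so (9) is nondecreasing for $m\ge q$. Its value at $m=q$ is $(1+2\epsilon)q$, which proves the second claim.

(c) Fix $g\in[\phi,1)$ and put $m=\lfloor g^2q/(2\epsilon\phi)\rfloor$. The second term of (5) is at most $gq/\phi$. As $\epsilon\to0$ we have $\bar g\to\infty$, so $m$ is eventually feasible. Hence $\liminf\kappa/d\ge g^2$. Let $g\to1$. ∎

### Proof of Lemma 4.7

By Lemma 4.6(a), choose $0<\phi'<\phi$ with $\kappa(q,\epsilon,\phi')=\kappa$. Let $F_i$ be the Gram matrix of the predictors in $P_i$ after the rows of both $X_S$ and $Y$ have been projected out.

*Step 1: if $N$ is large, some $F_i$ satisfies $F_i\succeq\phi'I$.* Suppose not. For each $i$ there is then a unit row vector $v_i$ supported in $P_i$ with

$$v_iX(I-H_S)=y_i+e_i,\qquad\|e_i\|^2<\phi'.$$

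Here $y_i$ lies in the row space of $R_S$ and $e_i$ is orthogonal to that space.

Let $\mathcal N'$ be the image of $\mathcal N$ when the coordinates in $S$ are set to zero, and let $w_i$ be the projection of $v_i$ onto $\mathcal N'$. The pairs $(y_i,w_i)$ lie in a ball of radius $\sqrt{d+1}$ in a space of dimension at most $q+r$. Given an integer $N_0\ge2$, the pigeonhole principle shows that, for large $N$, some $N_0$ of these pairs are within $\sqrt{\phi-\phi'}$ of one another.

Take two of them, $i\ne j$. For a suitable $v$ supported in $S$,

$$(v_i-v_j+v)X=(y_i-y_j)+(e_i-e_j).$$

The vector $v_i-v_j+v$ has at most $2K$ nonzero entries, and

$$\operatorname{dist}(v_i-v_j+v,\mathcal N)^2\ge\operatorname{dist}(v_i-v_j,\mathcal N')^2=2-\|w_i-w_j\|^2 .$$

Condition 4.2 and $\phi\le1$ give

$$\|e_i-e_j\|^2\ge2\phi-\|w_i-w_j\|^2-\|y_i-y_j\|^2\ge\phi+\phi'.$$

On the other hand, $\sum_{i,j}\|e_i-e_j\|^2\le2N_0\sum_i\|e_i\|^2$ over the $N_0$ selected indices. Hence $\phi+\phi'\le2\phi'N_0/(N_0-1)$, which is false for large $N_0$.

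*Step 2.* Fix $P=P_i$ with $F=F_i\succeq\phi'I$, and put $M=S\cup P$. Let $G$ be the Gram matrix of $X_P(I-H_S)$. Let $B\in\mathbb R^{q\times m}$ consist of the columns of $\widehat B_M$ in $P$. The joint Gram matrix of $X_P(I-H_S)$ and $R_S$ is

$$\begin{pmatrix}G&GB^\top\\BG&\widehat\Sigma_S\end{pmatrix}.$$

Its two Schur complements are $\widehat\Sigma_M$ and $F$. With $Q=B^\top\widehat\Sigma_M^{-1}B$, block inversion gives

$$G^{-1}+Q=F^{-1}\preceq I/\phi'.$$

For $j\in P$ and $M'=M\setminus\{j\}$, the left side of (1) equals $Q_{jj}/(G^{-1})_{jj}$. Therefore $\operatorname{tr}Q\ge2\epsilon\operatorname{tr}G^{-1}$. Let $g_1\ge\dots\ge g_m$ be the eigenvalues of $G$. They are at least $\phi'$, and their sum is at most $m$.

Suppose $m\le q$. Then $(1+2\epsilon)m\le(1+2\epsilon)\operatorname{tr}G^{-1}\le m/\phi'$. Lemma 4.6(b), applied with $\phi'$, gives $\kappa\ge q\ge m$.

Suppose $m>q$. Since $Q$ has rank at most $q$, monotonicity of eigenvalues gives $\operatorname{tr}Q\le\sum_{i\le q}(1/\phi'-1/g_i)$. Hence

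$$(1+2\epsilon)\sum_{i\le q}\frac1{g_i}+2\epsilon\sum_{i>q}\frac1{g_i}\le\frac q{\phi'}.$$

Let $g\in[\phi',1]$ be the mean of $g_{q+1},\dots,g_m$. The mean of $g_1,\dots,g_q$ is at most $\bar g$. By convexity of $1/x$, inequality (5) holds with $\phi'$ in place of $\phi$. Thus $m\le\kappa$. ∎

### Proof of Theorem 4.8

**(a)** Fix a template $T$ from Theorem 4.3. We may assume $|T|\le K+d$. We count the admissible $M$ with $|M\triangle T|\le d$ and $|M\setminus T|=a$. There are at most $(K+d+1)^{d-a}$ choices for $S_0=M\cap T$. Fix one, and let $\mathcal G$ be the family of the corresponding sets $M\setminus T$. We claim that

$$|\mathcal G|\le Cp^{\min(a,\kappa)}.$$

Assume $a\ge1$ and $\mathcal G\ne\emptyset$, since otherwise this is clear. Let $N$ be as in Lemma 4.7, and let $\mathcal G(S)$ denote the members of $\mathcal G$ that contain $S$. Choose $S$ maximal under inclusion subject to

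$$|\mathcal G(S)|\ge(aN)^{-|S|}|\mathcal G|.$$

With $m=a-|S|$, this gives $|\mathcal G|\le(aN)^ap^m$.

Suppose $m\ge1$. By maximality, each $j\notin S$ lies in fewer than $|\mathcal G(S)|/(aN)$ members of $\mathcal G(S)$. So any set of at most $aN$ indices outside $S$ is avoided by some member. We can therefore choose greedily $N$ members that are pairwise disjoint outside $S$. Lemma 4.7, with common part $S_0\cup S$, gives $m\le\kappa$. This proves the claim.

Summing over $T$, $a$ and $S_0$, and using $K\le p$,

$$|\mathcal A_\epsilon|\le CK^{q+r}\sum_{a=0}^dK^{d-a}p^{\min(a,\kappa)}\le CK^{q+r+d}(p/K)^\kappa .$$

**(b)** The construction works for any feasible $m\le K$, and we apply it with $m=\kappa$. Let $g$ minimize the left side of (5), taking $g=1$ if $m=q$. For $m>q$, the derivative in $g$ is

$$(m-q)\Big\{\frac{1+2\epsilon}{\bar g^2}-\frac{2\epsilon}{g^2}\Big\}.$$

It is positive at $g=1$, and hence nonnegative at the minimizer. In all cases, therefore,

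$$(g/\bar g)^2\ge2\epsilon/(1+2\epsilon). \tag{10}$$

Note also that $\bar g\ge1\ge g$, and that $\bar g>\phi$ by (5).

By the Schur–Horn theorem there is an $m\times m$ projection of rank $q$ with constant diagonal. Write it as $Z^\top Z$, where $ZZ^\top=I_q$ and $\|Z_a\|^2=q/m$. Let $f_1,\dots,f_m$, $e_1,\dots,e_p$ and the rows of $W\in\mathbb R^{q\times n}$ be orthonormal row vectors. Split $[p]$ into $m$ groups of size at least $\lfloor p/m\rfloor$. Define

$$u_a=\sqrt{g-\phi}\,f_a+\sqrt{\bar g-g}\,Z_a^\top W,\qquad Y=\sum_{a=1}^mZ_au_a,$$

and put $x_j=u_a+\sqrt\phi\,e_j$ for $j$ in group $a$. Then $\|x_j\|^2=g+(\bar g-g)q/m=1$ and $XX^\top\succeq\phi I$.

Call $M$ a *transversal* if it has exactly one index in each group, and order the rows of $X_M$ by group. It suffices to show that every transversal is admissible. We have

$$G:=X_MX_M^\top=gI+(\bar g-g)Z^\top Z,\qquad YX_M^\top=(\bar g-\phi)Z,\qquad YY^\top=(\bar g-\phi)I.$$

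Put $b=1-\phi/\bar g>0$. Since $ZG=\bar gZ$, it follows that $YH_M=bZX_M$ and $\widehat\Sigma_M=b\phi I$. Thus $M\in\mathcal M$ and $L_MYH_M=\sqrt{b/\phi}\,ZX_M$. Define

$$\theta=\frac b\phi\|Z_a\|^2=\frac qm\Big(\frac1\phi-\frac1{\bar g}\Big),\qquad\nu=(G^{-1})_{aa}=\frac1m\Big(\frac q{\bar g}+\frac{m-q}g\Big).$$

Inequality (5) says exactly that $\theta\ge2\epsilon\nu$. Any $M'$ with $|M'|<m$ misses a group. We verify (1) in two cases.

*Case 1: $M'$ misses exactly one group $a$.* Add to $M'$ the member of $M$ in group $a$, obtaining a transversal $M''$. Let $\xi$ be row $a$ of $G^{-1}X_{M''}$. It is orthogonal to the predictors in $M'$, and $\|\xi\|^2=\nu$.

We have $X_MX_{M''}^\top=G-\phi\Delta$, where $\Delta$ is the diagonal indicator matrix of the groups in which $M$ and $M''$ differ. Since $\Delta_{aa}=0$ and $G^{-1}=g^{-1}I-(g^{-1}-\bar g^{-1})Z^\top Z$,

$$ZX_M\xi^\top=\{I+\phi(g^{-1}-\bar g^{-1})Z\Delta Z^\top\}Z_a .$$

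The matrix in braces is $\succeq I$, so this vector has norm at least $\|Z_a\|$. The left side of (1) is therefore at least $\theta/\nu\ge2\epsilon$.

*Case 2: $M'$ misses at least two groups.* For a missed group $a$, let $j$ be its member in $M$, and put $\xi_a=\sqrt{g-\phi}\,f_a+\sqrt\phi\,e_j$. These vectors are orthogonal to one another and to the predictors in $M'$. They satisfy $\|\xi_a\|^2=g$ and $ZX_M\xi_a^\top=gZ_a$. So the left side of (1) is at least $2g\theta$.

If $m\ge2q$ or $g/\bar g\ge1/2$, then $2g\nu\ge1$, and hence $2g\theta\ge2\epsilon$. Otherwise (10) gives $2\epsilon<1/3$, while

$$2g\theta=\frac{2q}m\Big(\frac g\phi-\frac g{\bar g}\Big)>\frac12 .$$

Thus (1) holds in both cases.

**(c)** No integer is feasible when $\phi=1$, so $\phi<1$. By strictness, $m=\kappa$ remains feasible for some $\epsilon_1>\epsilon$ and $\phi_1\in(\phi,1)$. Carry out the construction in (b) with these values.

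We use the following bound [20, Corollary 5.35]. The singular values of an $n\times k$ standard Gaussian matrix all lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$. Take a union bound over the subspaces spanned by the rows of $Y$ and at most $s+2m$ predictors. For fixed $\delta\in(0,1)$ and $n\ge C\delta^{-2}s\log(2p)$, this gives a linear map into $\mathbb R^n$ that multiplies every squared norm on these subspaces by a factor in $[1-\delta,1]$.

Apply this map to the rows of $X$ and $Y$. The new predictors have norm at most one. They satisfy Condition 4.2 with $r=0$ if $(1-\delta)\phi_1\ge\phi$.

For a transversal $M$ and $|M'|<m$, the left side of (1) is a function of the Gram matrix of the rows of $Y$, $X_M$ and $X_{M'}$. In the construction, this Gram matrix ranges over a finite set that does not depend on $p$. The function is continuous at each of those values, because $X_MX_M^\top$, $X_{M'}X_{M'}^\top$ and $\widehat\Sigma_M$ are nonsingular there. Its values there are at least $2\epsilon_1$. For a sufficiently small constant $\delta$, every transversal therefore remains $\epsilon$-admissible. ∎

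### Proof of Corollary 4.9

By Lemma 4.6(a), choose $0<\epsilon'<\epsilon$ with the same $d$ and $\kappa$. Put $t=(\sqrt{2\epsilon}-\sqrt{2\epsilon'})^2$. Theorem 4.8(a) bounds $|\mathcal A_{\epsilon'}|$, so consider $M\in\mathcal M\setminus\mathcal A_{\epsilon'}$, of size $k$. By the triangle inequality, $h_\epsilon(B)=1$ implies $\|L_M(B-\widehat B_M)X\|_F^2>t$.

Under the matrix $t$ distribution, this squared norm has the law of $\operatorname{tr}(W^{-1}VV^\top)$; see [3, Appendix B]. Here $W\sim\mathrm{Wishart}_q(n-k,I)$ and $V$ is a $q\times k$ standard Gaussian matrix. The Gaussian bound above and Chernoff's inequality give, when $n-k>4q$,

$$\begin{aligned}\mathbb E[h_\epsilon(B)]&\le\mathbb P\{\lambda_{\min}(W)<(n-k)/4\}+\mathbb P\{\chi^2_{qk}>t(n-k)/4\}\\&\le2e^{-(\sqrt{n-k}/2-\sqrt q)^2/2}+2^{qk/2}e^{-t(n-k)/16}.\end{aligned}$$

For $1\le k\le cn$ and $c$ small, this is at most $3e^{-cn}$. ∎
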